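\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}

\title{Decentralized Commerce without an Arbiter,\\ by Forward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a smart contract can enforce the delivery of a physical good with no arbiter and with purely self-interested parties. We assume risk-neutral parties, finitely many off-chain actions with known and distinct costs, a contract that can keep secrets, and no side contracts. Security means that every extensive-form rationalizable strategy profile carries out the trade, except with a probability that can be made arbitrarily small. Our main tool is a payment rule under which a rational party tells the contract its hidden action, whatever it believes about the others. If the buyer can inspect the item, this gives an escrow with total deposit arbitrarily close to the price. We then consider $n$ parties who observe conditionally independent noisy signals of each other's actions and otherwise communicate only through the contract. For generic costs, every equilibrium trade that leaves all parties better off after a signing fee can be made, approximately, the only rationalizable outcome. Budget constraints aside, a trade can be enforced without an arbiter if and only if it can be enforced with an infallible arbiter who sees all signals.
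\end{abstract}

\section{Introduction}

A smart contract controls money but cannot see the physical world. If it is to pay a seller only when a parcel arrives, somebody has to tell it whether the parcel arrived. Schwartzbach \cite{Sch20} gives this task to an arbiter, on whose ruling the buyer and seller may wager. He shows that the wager can be set to make honesty the unique subgame perfect equilibrium exactly when the arbiter errs with probability below $\frac12$. If the arbiter is a coin toss, honesty is only one equilibrium among several, a guarantee he calls weak security. The trusted party has been confined to disputes, but the strong guarantee still depends on it.

There is a simple reason to expect this dependence. Once the seller has acted, the cost of shipping is sunk and the item is either there or not. With quasilinear utilities, neither fact changes anyone's preferences over what happens on-chain. So every contract without an arbiter has an equilibrium in which delivery is ignored and nothing is shipped.

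Such an equilibrium may, however, require a buyer who is holding the item to believe that the seller acted irrationally, even though a rational explanation is available. Parties who prefer rational explanations are said to use \emph{forward induction}. This reasoning is captured by extensive-form rationalizability \cite{Pea84,BS02}, which does not assume that the parties hold correct beliefs about each other. It is therefore a natural model of strangers who meet once. We ask: \emph{which trades can a smart contract make the only rationalizable outcome, if it has no trusted source of information about the physical world?}

\subsection{Our results}

Throughout, parties are risk neutral and have finitely many off-chain actions with known, distinct costs. The contract can keep secrets, and the parties cannot write side contracts.

Our starting point is that a contract can learn a hidden action from the party who takes it (Lemma~\ref{lem:confess}). With small probability the contract scales down the party's pay, and tells only that party. The party declares in advance what it will do at each scale. We give a penalty, computed from on-chain data alone, that makes this declaration true for every best reply to every belief.

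For a buyer who sees exactly what the seller did, this yields an escrow with no arbiter (Theorem~\ref{thm:basic}). After three rounds of eliminating strategies, the item is delivered with probability at least $1-\delta$, and the buyer pays if and only if it is delivered. The total deposit is arbitrarily close to the price, for every $\delta>0$. The result survives any finite exchange of cheap talk after shipping.

Our main result concerns $n$ parties who act simultaneously, observe conditionally independent noisy signals of each other's actions, and have no other channel outside the contract. We give a compiler that upgrades weak security (Theorem~\ref{thm:main} and Corollary~\ref{cor:generic}). For generic costs, take any Nash equilibrium of any arbiter-free contract in which the trade goes ahead and everyone gains more than a positive signing fee. The compiler outputs an arbiter-free contract in which \emph{every} rationalizable profile has nearly the same actions and utilities. It needs no outside money if the original needed none. In the same model, leaving the budget unconstrained, we characterize the enforceable trades. They are the same with no arbiter as with an infallible one (Theorem~\ref{thm:char}).

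These guarantees are not the strong security of \cite{Sch20}, which is unattainable here without an arbiter. Some of our incentives are strict only by a small margin, and we do not prevent extortion. Section~\ref{sec:limits} discusses these limits.

\subsection{Related work}

Other escrows obtain their guarantees from something that can be verified: a hash of a digital good \cite{AK19}, a noisy oracle \cite{Sch21}, or a costly inspection \cite{MS20}. Goharshady \cite{Goh21} argues that escrow without third parties always permits extortion, and Landis and Schwartzbach \cite{LS23} study attacks by side contracts. Such commitments lie outside our model.

Matsushima and Noda \cite{MN20} have the closest goal. Their digital court also needs no oracle, but it obtains uniqueness from the possibility that some agents prefer to report honestly. We assume no such agents. Classical unique implementation \cite{MR88,AM92} requires the hidden fact to affect preferences, which a sunk action does not. Our use of rare lotteries and penalties on separate scales follows the style of Abreu and Matsushima \cite{AM92}. M\"uller \cite{Mul16} and Battigalli and Catonini \cite{BC26} use forward induction to implement rules that depend on hidden payoff types, rather than to enforce hidden actions.

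Rahman \cite{Rah12} and Rahman and Obara \cite{RO10} have the closest model. They use secret recommendations to make obedience and truthful reporting \emph{an} equilibrium. Our essential actions are a strict form of Rahman's detectability condition, and Lemma~\ref{lem:strict} follows his ideas. What we add is the exclusion of all other outcomes. Work on the unique implementation of effort, such as \cite{Win04,HLR21,ILZ26}, relies on a signal that the designer can verify.

The proof of Lemma~\ref{lem:confess} combines Myerson's payment identity \cite{Mye81}, its estimation from a single random rescaling as in Babaioff, Kleinberg and Slivkins \cite{BKS15}, and the quadratic scoring rule. To our knowledge, these have not been used before to elicit a hidden action. That giving up an outside option signals one's beliefs is a classical idea \cite{KM86,BD92}.

\section{The basic contract}\label{sec:basic}

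A seller $S$ chooses an off-chain action from a finite set $A$, for instance sending nothing, sending a fake, or sending the item. Action $a$ costs $c(a)\ge0$. The cheapest action is free, and any two costs differ by at least $\Delta>0$. Proper delivery is the action $a^*$. As in \cite{Sch20}, it costs the seller $x'$, is worth $y$ to the buyer $B$, and is priced at $x$, where $0<x'<x<y$. The buyer sees the action and the contract does not. Utilities are linear in money.

We model the contract as an ideal randomized program with a private channel to each party. A message on such a channel is \emph{sealed}. A party may say whatever it likes about its sealed messages, but cannot prove what they were.

\subsection{Sealed declarations}\label{sec:rule}

We first describe a payment rule that is used in both of our contracts. It applies to a party for whom the contract will eventually compute a \emph{base pay} $t\in[0,L]$. Fix $\delta\in(0,1)$, an integer $m\ge2$ and a number $\zeta$ such that
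\begin{equation}\label{eq:params}
m>4L/\Delta, \qquad 0<\zeta\le \Delta/(4m).
\end{equation}
Let $q_m=1-\delta$, and let $q_k=\delta/(m-1)$ for $1\le k<m$.
\begin{enumerate}
\item The party submits a sealed \emph{declaration} $d=(d_1,\dots,d_m)\in A^m$.
\item The contract draws a fresh \emph{level} $K$ with $\Pr[K=k]=q_k$, and tells it to this party only.
\item The party takes its action, having learned nothing since step 1 except $K$.
\item Once $t$ is known, the party is paid $\frac Km t-\Phi$, where
\[
\Phi=\beta\sum_{k=1}^m\bigl(X_k-c(d_k)\bigr)^2,
\qquad
X_k=\frac{t}{m\,q_K}\bigl(k\,\one[K=k]-\one[K<k]\bigr).
\]
\end{enumerate}
The $X_k$ are bounded, so we can fix $\beta>0$ such that $\Phi\le\zeta/2$ always. The entry $d_k$ is meant to be the action the party would take at level $k$. A party only incurs a cost if it expects a higher base pay in return. Hence the way its expected base pay grows with the level reveals that cost, and $X_k$ estimates it.

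\subsection{Construction}

Let $\lambda>0$, and use the rule above with $L=x$ and $\zeta<x-x'$. The buyer deposits $x+\lambda$ and the seller deposits $\zeta$. The game starts once the deposits are made.
\begin{enumerate}
\item $S$ seals a declaration $d$, learns the level $K$, and takes an action, which $B$ observes.
\item The parties may talk, following any finite protocol. Messages are free, and the available messages do not depend on $d$ or $K$.
\item $B$ accepts ($r=1$) or disputes ($r=0$). The base pay is $t=xr$.
\item $S$ is paid $\frac Km t-\Phi$. If $r=\one[d_K=a^*]$, then $B$ is charged $\frac Km t$. Otherwise $B$ is charged $x+\lambda$. The deposits are returned net of these amounts, and the rest is burned.
\end{enumerate}
Thus the price is secretly discounted with probability $\delta$. The buyer's report decides whether the seller is paid, and the seller's declaration decides whether the buyer is punished.

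\section{Game-theoretic analysis}

All games are finite and have perfect recall. Strategies are pure unless stated otherwise. A \emph{belief} of party $i$ is a distribution $\mu$ over the strategy profiles of the others, independent of the chance moves. We say $s_i$ is \emph{optimal at an information set $h$ against $\mu$} if $(s_i,\mu)$ reaches $h$ with positive probability, and no change to $s_i$ at or after $h$ increases $i$'s expected utility. In that case $s_i$ is also optimal against $\mu$ at every information set of $i$ after $h$ that $(s_i,\mu)$ reaches.

\begin{definition}[Extensive-form rationalizability \cite{Pea84,BS02}]
Let $R_i^0$ be the set of all strategies of party $i$. A strategy $s_i\in R_i^k$ belongs to $R_i^{k+1}$ if, at every information set of $i$ that is reached by $s_i$ together with some profile in $R^k_{-i}$, it is optimal against some belief on $R^k_{-i}$. The strategies in $R_i^\infty=\bigcap_kR_i^k$ are called \emph{rationalizable}.
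\end{definition}

So $R^1$ expresses rationality, $R^2$ adds that the others are believed rational whenever possible, and so on. We need one standard fact.

\begin{lemma}\label{lem:br}
Let $\mu$ be a belief on $R^k_{-i}$. Suppose $s_i$ lexicographically maximizes expected utility against the list consisting of $\mu$ and then the uniform beliefs on $R^k_{-i},R^{k-1}_{-i},\dots,R^0_{-i}$. Then $s_i\in R_i^{k+1}$. In particular, $R_i^{k+1}$ contains a best reply to $\mu$.
\end{lemma}
\begin{proof}
Let $j\le k$, and let $h$ be reached by $s_i$ and a profile in $R^j_{-i}$. The first belief $\nu$ in the list with which $s_i$ reaches $h$ is supported on $R^j_{-i}$. A change at or after $h$ has no effect against the earlier beliefs, so it cannot help against $\nu$.
\end{proof}

It follows that rationalizable strategies exist. It also follows that any Nash equilibrium of the game restricted to $R^\infty$ is a Nash equilibrium of the whole game. A guarantee for all rationalizable profiles therefore holds in some equilibrium as well.

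\begin{lemma}[Declarations are true]\label{lem:confess}
Suppose a party is paid by the rule of Section~\ref{sec:rule}, and its utility when it takes action $a$ is
\[
\tfrac Km t-c(a)-\Phi-\Psi+W.
\]
Assume that $d$ and $K$ influence $t$ and the rest of the play only through the party's action and later moves, that $\Psi\in[0,\zeta/2]$ does not involve $d$, and that the party's moves from step~1 on do not affect $W$. Let its strategy be optimal at step~1 against an arbitrary belief. Then for every level $k$:
\begin{enumerate}
\item[(a)] its behavior at level $k$ maximizes $\E[\frac km t-c(a)]$ up to an additive $\zeta$;
\item[(b)] $d_k$ is the action it takes at level $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every level has positive probability and $0\le\Phi+\Psi\le\zeta$, which gives (a).

For (b), let $v_k=\E[t\mid K=k]$ under the party's belief, let $C_k$ be the cost of its action at level $k$, and let $U_k=\frac km v_k-C_k$. At any level the party can behave as it would at level $j$, and so obtain expected base pay $v_j$ at cost $C_j$. Applying (a) to levels $k$ and $k+1$ gives
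\[
\frac{v_k}{m}-\zeta\;\le\; U_{k+1}-U_k\;\le\;\frac{v_{k+1}}{m}+\zeta .
\]
Comparing with the free action gives $U_1\ge-\zeta$, and clearly $U_1\le v_1/m$. Summing, we get
\[
\frac1m\sum_{j<k}v_j-k\zeta\;\le\;U_k\;\le\;\frac1m\sum_{j\le k}v_j+k\zeta .
\]
By definition, $\E[X_k]=\frac km v_k-\frac1m\sum_{j<k}v_j$. Together with \eqref{eq:params}, this yields
\begin{equation}\label{eq:estimate}
\bigl|\E[X_k]-C_k\bigr|=\Bigl|U_k-\frac1m\sum_{j<k}v_j\Bigr|\le\frac Lm+m\zeta<\frac\Delta2 .
\end{equation}
Now let the party change $d_k$ and keep all its other behavior. Its expected utility changes only through the term
\[
-\beta\,\E\bigl[(X_k-c(d_k))^2\bigr]=-\beta\,\mathrm{Var}[X_k]-\beta\bigl(\E[X_k]-c(d_k)\bigr)^2 .
\]
Costs are at least $\Delta$ apart, so by \eqref{eq:estimate} the action of cost $C_k$ is the unique maximizer.
\end{proof}

The lemma does not need the base pay to mean anything. A seller who expects the buyer to ignore delivery will send nothing, and will declare this.

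\begin{theorem}\label{thm:basic}
In the basic contract, every profile in $R^3$ has the following outcome. The seller delivers whenever $K=m$, hence with probability at least $1-\delta$. The buyer accepts if and only if the item was delivered, and at most $\zeta/2$ is burned. Moreover, against any seller in $R^1_S$, a truthful buyer pays at most $x$ if the item is delivered and nothing otherwise.
\end{theorem}
\begin{proof}
\emph{Round 1.} Lemma~\ref{lem:confess} applies with $\Psi=W=0$. So for every strategy in $R^1_S$, the action taken is $d_K$. This proves the last claim.

\emph{Round 2.} Suppose a strategy in $R^2_B$ and one in $R^1_S$ reach an information set where the buyer reports. The report is optimal against a belief on $R^1_S$, under which $d_K$ is certainly the observed action. A true report costs at most $x$ and a false one costs $x+\lambda$. So the report is true, whatever was said.

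\emph{Round 3.} By Lemma~\ref{lem:br}, $R^1_S$ contains a best reply $s^\circ$ to a buyer who always reports truthfully. Against that buyer, delivering at level $m$ gives $t-c(a)=x-x'>\zeta$, while every other action gives at most $0$. By Lemma~\ref{lem:confess}(a), $s^\circ$ delivers at level $m$.

Now let $s\in R^3_S$, so that $s$ is optimal at step~1 against a belief on $R^2_B$. By Round 2, behaving like $s^\circ$ at level $m$ earns $x-x'$ against this belief. Suppose $s$ does not deliver at level $m$. Since $s\in R^1_S$, Round 2 shows that the buyer disputes, so $s$ earns at most $0$ there. This contradicts Lemma~\ref{lem:confess}(a).

Finally, the report always matches the declaration, so only $\Phi$ is burned.
\end{proof}

\noindent\emph{A note on unknown costs.} If the seller can only deliver or do nothing, as in \cite{Sch20}, the designer only needs bounds $0<\kappa\le x'<x-\zeta$. Use $\kappa$ in the payment rule in place of both $\Delta$ and $c(a^*)$. By \eqref{eq:estimate}, $\E[X_k]$ is above $\kappa/2$ if the seller delivers at level $k$ and below $\kappa/2$ otherwise, so the proofs are unchanged.

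\section{Multiparty transactions}\label{sec:multi}

In this section we allow many parties and imperfect observation, such as lost parcels or quality that is hard to judge. Round 2 above then fails: a buyer who is sure that the seller shirked can explain a good signal as noise. We overcome this by making the decision to sign the contract informative.

Parties $1,\dots,n$ simultaneously choose actions $a_i$ from finite sets $A_i$. Each cost function $c_i$ has minimum $0$ and values at least $\Delta$ apart. Party $i$ then privately observes a signal $z_i$ from a finite set $Z_i$. It has distribution $p_i(\cdot\mid a_{-i})$, and the signals are independent given the actions. The utility of $i$ is $y_i(a_{-i})-c_i(a_i)$ plus its net payment. All these functions are commonly known. We assume the signals are \emph{reduced}: the functions $p_i(z\mid\cdot)$ for $z\in Z_i$ are nonzero and pairwise non-proportional. In other words, observations that carry the same information count as one signal.

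A \emph{contract} is any finite protocol in which the parties exchange public or sealed messages with a randomized program, before and after acting once, and the program then makes payments. The trade may be called off before anyone acts. The parties have no other channel. In a contract \emph{with an arbiter}, the program also sees the true signals $z=(z_1,\dots,z_n)$. A contract is \emph{self-funded} if its net payments always sum to at most $0$. In our construction, signing costs a transaction fee $\tau>0$, which may be arbitrarily small.

\begin{definition}[Plans]
A \emph{plan} $(\pi,t)$ draws $a\sim\pi$, privately recommends $a_i$ to party $i$, collects reports $r_i\in Z_i$, and pays $t_i(a,r)$ to $i$. Let $V_i(b,\sigma\mid a_i)$ be the expectation of $t_i-c_i(b)$ when $i$ is recommended $a_i$, takes action $b$ and reports $\sigma(z_i)$, while the others obey and report truthfully. The plan is \emph{weakly secure} if $(a_i,\id)$ maximizes $V_i(\cdot\mid a_i)$ for every $i$ and every recommended $a_i$. It is \emph{strict} if this maximizer is always unique. We write $u_i$ for the expected utility of $i$ when all obey and report truthfully.
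\end{definition}

\begin{definition}[Essential actions]
An action $a_i$ is \emph{replaceable} if some distribution on $A_i\setminus\{a_i\}$ has expected cost at most $c_i(a_i)$ and gives the same distribution of $z$ as $a_i$, for every $a_{-i}$. Otherwise it is \emph{essential}. Let $E_i$ be the set of essential actions of $i$, and let $E=E_1\times\dots\times E_n$.
\end{definition}

\subsection{Strict plans}

We write $e_v$ for the point mass at $v$ and $\|\cdot\|$ for the Euclidean norm.

\begin{lemma}\label{lem:strict}
The signals of each party $i$ remain reduced when $a_{-i}$ is restricted to $E_{-i}$. Every weakly secure plan that recommends only essential actions can be approximated arbitrarily well, in $\pi$ and in all $u_i$, by strict plans with support exactly $E$. These are self-funded if the original is.
\end{lemma}
\begin{proof}
For $b\in A_i$, let $P_i(b)$ be the vector of probabilities $\Pr[z\mid b,a_{-i}]$, indexed by $z$ and $a_{-i}$. The points $(P_i(b),c_i(b))$ are distinct. The essential actions correspond exactly to the vertices of the polyhedron
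\[
\mathrm{conv}\{(P_i(b),c_i(b)):b\in A_i\}+\{(0,\theta):\theta\ge0\}.
\]
So each $P_i(b)$ is a convex combination of the $P_i(a_i)$ with $a_i\in E_i$. Substituting for one party at a time, we find for each $a_{-i}$ a distribution on $E_{-i}$ that gives the same distribution of $z$, whatever $i$ does. Hence a linear relation among the functions $a_{-i}\mapsto\Pr[z\mid b,a_{-i}]$ that holds on $E_{-i}$ holds everywhere. This proves the first claim.

It also shows that each $a_i\in E_i$ remains a vertex if we keep only the coordinates with $a_{-i}\in E_{-i}$. We may further marginalize to $z_{-i}$, because $z_i$ is independent of $z_{-i}$ and its distribution does not depend on $b$. A vertex is the unique maximizer of some linear functional over the polyhedron, and the coefficient of the cost must then be negative. After rescaling, we get a function $w_{i,a_i}$ such that $a_i$ is the unique maximizer of
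\begin{equation}\label{eq:wage}
b\;\mapsto\;\E\bigl[w_{i,a_i}(a_{-i},z_{-i})\mid b\bigr]-c_i(b),\qquad a_{-i}\text{ uniform on }E_{-i}.
\end{equation}

Let $\psi_{z_i}$ be the posterior of $a_{-i}$ given $z_i$ under this uniform prior. By the first claim, all signals occur and their posteriors are distinct. Define a \emph{test plan} that draws $a$ uniformly from $E$ and pays party $i$
\[
w_{i,a_i}(a_{-i},r_{-i})-\|e_{a_{-i}}-\psi_{r_i}\|^2-D,
\]
where the constant $D$ makes all payments negative. In expectation, the action of $i$ affects only the first term, and its reporting map only the second. The quadratic score is strictly proper, so the test plan is strict.

Finally, secretly run the test plan with a small probability and the given plan otherwise. Averaging the payments conditional on $a$ turns this mixture into a plan. A deviation gains nothing in the given plan and loses strictly in the test plan.
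\end{proof}

\subsection{Construction}

Fix a strict plan $(\pi,t)$ with support $E$ and $u_i>\tau$ for all $i$. Let $T,Y,C>0$ bound all $|t_i|$, $|y_i|$ and $c_i$, respectively, and let $\pi_0=\min_{a\in E}\pi(a)$. Let $g>0$ be a lower bound on the loss in $V_i(\cdot\mid a_i)$ from any pair other than $(a_i,\id)$.

For $\sigma:Z_i\to Z_i$, let $p^\sigma(a_{-i})$ be the distribution of $\sigma(z_i)$ given $a_{-i}$. Suppose $p^\sigma=p^{\id}$ on all of $E_{-i}$. Every signal occurs there, so $\sigma$ is onto and thus a permutation. Then $z$ and $\sigma(z)$ have equal likelihoods on $E_{-i}$, so $\sigma=\id$ by Lemma~\ref{lem:strict}. Hence there is $\rho>0$ with
\begin{equation}\label{eq:rho}
\E_\pi\bigl[\|p^\sigma(a_{-i})-p^{\id}(a_{-i})\|^2\bigm| a_i\bigr]\ge\rho
\qquad\text{for all $i$, $a_i\in E_i$ and $\sigma\ne\id$.}
\end{equation}
Choose $\eta\in(0,1)$ with $4\eta<\rho$ and $8T\eta\le g$, and set the \emph{fine} $F=2(Y+T)/(\eta\pi_0)$. We use the rule of Section~\ref{sec:rule} with $L=2T$, taking $\delta\le\eta/(2n)$ and $\zeta<g/2$ so small that
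\begin{equation}\label{eq:xi}
\xi:=2(Y+T+C)\,n\delta+\zeta<u_i-\tau\qquad\text{for all }i.
\end{equation}
The contract proceeds as follows.
\begin{enumerate}
\item Parties $1,\dots,n$ in turn publicly sign or refuse. A signer pays the fee $\tau$ and deposits its largest possible debt. A refusal ends the game and returns the deposits, so each party has utility $0$ less any fee it paid.
\item The contract draws $a\sim\pi$ and privately recommends $a_i$ to $i$.
\item Each party $i$ seals a declaration $d_i\in A_i^m$ and a map $\hat\sigma_i:Z_i\to Z_i$. It is \emph{clean} if $d_{i,m}=a_i$ and $\hat\sigma_i=\id$.
\item Each party $i$ learns an independent level $K_i$, acts, observes $z_i$, and seals a report $r_i$.
\item Party $i$ has base pay $t_i(a,r)+T$, from which $\Phi_i$ is computed. It is paid
\[
\frac{K_i}{m}\bigl(t_i(a,r)+T\bigr)-T-\Phi_i-\Psi_i-F\cdot\one[\text{some }j\ne i\text{ is not clean}],
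\]
where $\Psi_i=\frac\zeta4\,\one[K_i=m]\,\|e_{r_i}-p^{\hat\sigma_i}(a_{-i})\|^2\le\zeta/2$.
\end{enumerate}
No party is paid more than $t_i(a,r)$, so the contract is self-funded if the plan is. The fine falls on the \emph{other} parties. It gives nobody a reason to lie, but it turns each signature into a wager that the others will be clean.

\subsection{Analysis}

Consider a belief of party $i$, conditioned on everyone signing and on the recommendation $a_i$. We say it \emph{expects obedience} if, with probability at least $1-\eta$, all other parties take their recommended actions. It \emph{expects honesty} if, with probability at least $1-\eta$, they all do so and use the truthful reporting map. Neither event depends on $K_i$ or on the moves of $i$ after signing.

\begin{lemma}\label{lem:local}
Let a strategy of $i$ be optimal at step~3, after recommendation $a_i$, against a belief $\mu$. Let $(b,\sigma)$ be its action and reporting map at level $m$.
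\begin{enumerate}
\item[(a)] We have $d_{i,m}=b$.
\item[(b)] If $\mu$ expects obedience, then $\hat\sigma_i=\id$ if and only if $\sigma=\id$.
\item[(c)] If $\mu$ expects honesty, then $(b,\sigma)=(a_i,\id)$ and $i$ is clean.
\end{enumerate}
\end{lemma}
\begin{proof}
After signing, party $i$ cannot affect its own fine or the actions of the others. So Lemma~\ref{lem:confess} applies, which gives (a).

For (b), the map $\hat\sigma_i$ affects the utility of $i$ only through $\Psi_i$. It therefore minimizes
\[
Q(\hat\sigma)=\E\bigl[\|e_{\sigma(z_i)}-p^{\hat\sigma}(a_{-i})\|^2\bigm|a_i,\;K_i=m\bigr].
\]
If the others always obeyed, $Q(\hat\sigma)$ would equal $\E_\pi[\|p^\sigma-p^{\hat\sigma}\|^2\mid a_i]$ plus a term independent of $\hat\sigma$. The actual experiment can be coupled to agree with that one except with probability $\eta$. The integrand lies in $[0,2]$, so each value of $Q$ moves by at most $2\eta$. If exactly one of $\sigma,\hat\sigma_i$ is the identity, then \eqref{eq:rho} gives $Q(\hat\sigma_i)-Q(\sigma)\ge\rho-4\eta>0$, a contradiction.

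For (c), the same coupling shows that for every action and reporting map, the expectation of $t_i-c_i$ under $\mu$ is within $2T\eta$ of $V_i$. So at level $m$, the pair $(a_i,\id)$ beats every other pair by at least $g-4T\eta\ge g/2>\zeta$. By Lemma~\ref{lem:confess}(a) it is chosen. Then $i$ is clean by (a) and (b).
\end{proof}

Call a strategy \emph{good} if it signs and, after every recommendation $a_i$, it is clean and uses $(a_i,\id)$ at level $m$.

\begin{lemma}\label{lem:good}
If all strategies are good, the actions are within $n\delta$ of $\pi$ in total variation, and party $i$ has expected utility within $\xi$ of $u_i-\tau$. A strategy that is optimal at its signing decision against a belief on good strategies is good. Every $R_i^k$ contains a good strategy.
\end{lemma}
\begin{proof}
With good strategies nobody is fined. Except with probability at most $n\delta$, all levels equal $m$, and the play is that of the plan up to the fee and penalties of at most $\zeta$. Apart from these two items, utilities are at most $Y+T+C$ in absolute value. This gives the first claim.

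By \eqref{eq:xi}, refusing is then not optimal against good strategies. A belief on good strategies expects honesty, since $n\delta\le\eta$, so Lemma~\ref{lem:local}(c) gives the second claim. The third follows from the second and Lemma~\ref{lem:br} by induction on $k$.
\end{proof}

\begin{theorem}\label{thm:main}
In the model of this section, let $(\pi,t)$ be a weakly secure plan that recommends only essential actions and has $u_i>\tau$ for all $i$. For every $\varepsilon>0$ there is a contract without an arbiter such that, in every profile in $R^{n+3}$, all parties sign, the actions are within $\varepsilon$ of $\pi$ in total variation, and each party $i$ has expected utility within $\varepsilon$ of $u_i-\tau$. The contract is self-funded if the plan is.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:strict} we may assume the plan is strict with support $E$. Use the construction above with $n\delta,\xi\le\varepsilon$. By Lemma~\ref{lem:good}, it suffices to show that all strategies in $R^{n+3}$ are good.

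Every $R^k_{-i}$ contains a profile of good strategies, and such a profile reaches the signing decision of $i$. So each $s_i\in R_i^{k+1}$ is optimal there against some belief $\mu$ on $R^k_{-i}$. We may condition $\mu$ on the earlier parties having signed.

Suppose $s_i$ signs. Refusing yields $0$ and signing costs $\tau>0$. Hence under $\mu$ everyone signs with positive probability, and conditional on this, $i$ has positive expected utility. That utility is at most $Y+T$ minus the fine. So the conditional probability of a fine is below $(Y+T)/F=\eta\pi_0/2$, and it is below $\eta/2$ given any recommendation $a_i$. Since $n\delta\le\eta/2$, we conclude:
\begin{itemize}
\item[$(*)$] After every recommendation, $s_i$ is optimal at step~3 against $\mu$, and $\mu$ gives probability at least $1-\eta$ to all others being clean and at level $m$.
\end{itemize}

\emph{Round 1.} By $(*)$ and Lemma~\ref{lem:local}(a), a signing strategy in $R^1_i$ obeys at level $m$ after every recommendation for which it is clean.

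\emph{Round 2.} For a signing strategy in $R^2_i$, the belief $\mu$ is on $R^1_{-i}$. By $(*)$ and Round 1 it expects obedience. By Lemma~\ref{lem:local}(a) and (b), the strategy uses $(a_i,\id)$ at level $m$ whenever it is clean.

\emph{Round 3.} For a signing strategy in $R^3_i$, the belief $\mu$ is on $R^2_{-i}$. By $(*)$ and Round 2 it expects honesty. By Lemma~\ref{lem:local}(c), the strategy is good.

\emph{Rounds $4$ to $n+3$.} We show for $i=n,\dots,1$ that all strategies in $R_i^{n+4-i}$ are good. Such a strategy is optimal at its signing decision against a belief on $R_{-i}^{n+3-i}$ under which the earlier parties have signed. Their strategies are good by Round 3, and those of the later parties are good by induction. Lemma~\ref{lem:good} completes the step.
\end{proof}

\begin{corollary}\label{cor:generic}
Fix the signal distributions. For Lebesgue-almost all values of the nonzero costs, the following holds. Take any Nash equilibrium of a contract without an arbiter in which the trade is never called off and each party's expected utility before fees exceeds $\tau$. Then Theorem~\ref{thm:main} applies to a plan with the same actions and utilities, which is self-funded if that contract is.
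\end{corollary}
\begin{proof}
We use the revelation argument of \cite{Mye86}. Let $\pi$ be the equilibrium distribution of actions. Let $t_i(a,r)$ be the expected payment when the contract and the equilibrium strategies are simulated, conditioned on actions $a$ and fed the signals $r$. A deviation $(b,\sigma)$ from this plan can be copied in the original contract: take $b$ instead of $a_i$, then continue as if $a_i$ had been taken and $\sigma(z_i)$ observed. So the plan is weakly secure.

The least cost of mimicking $a_i$ by a mixture of other actions does not depend on $c_i(a_i)$, so for almost all costs it differs from $c_i(a_i)$. Every replaceable action then has a strictly cheaper replacement, and no weakly secure plan recommends it.
\end{proof}

As an example, take the multiparty market of \cite{Sch20}, where each party ships a subset of its orders and sees what it receives. Assume that costs are additive with distinct subset sums, each price exceeds the item's cost, and everyone gains more than $\tau$ from the trades. Charge each buyer the price regardless of its report. Forward the money if the buyer reports delivery, and burn it otherwise. This plan is weakly secure and self-funded, and all actions are essential. Theorem~\ref{thm:main} gives a self-funded contract in which all rationalizable profiles complete every trade with probability at least $1-\varepsilon$.

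\section{The power of an arbiter}

We can now say exactly which trades are possible. Call an action profile $a^*$ \emph{enforceable} if, for every $\varepsilon>0$, there is a contract in which every rationalizable profile plays $a^*$ with probability at least $1-\varepsilon$. The definition places no constraint on the budget.

\begin{theorem}\label{thm:char}
In the model of Section~\ref{sec:multi}, the following are equivalent:
\begin{enumerate}
\item[(i)] $a^*$ is enforceable without an arbiter;
\item[(ii)] $a^*$ is enforceable with an arbiter who sees all signals;
\item[(iii)] every $a_i^*$ is essential.
\end{enumerate}
If these hold and $\sum_i\bigl(y_i(a^*_{-i})-c_i(a^*_i)\bigr)>n\tau$, the contracts in (i) can be chosen so that, in every rationalizable profile, all parties have positive expected utility and the expected total payment is negative.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii).

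To see that (ii) implies (iii), suppose $a_i^*$ is replaceable by a distribution $\nu$, and fix any contract with an arbiter. Take $k$ with $R^k=R^\infty$, and let $s_i$ be a lexicographic maximizer as in Lemma~\ref{lem:br}. Let $s_i^b$ take action $b$ wherever $s_i$ takes $a_i^*$, and then continue as $s_i$ would. Drawing $b\sim\nu$ leaves the joint distribution of signals, messages and payments unchanged against every profile, and does not raise the expected cost. So every $s_i^b$ with $b$ in the support of $\nu$ is also a lexicographic maximizer. It is therefore rationalizable, and it never plays $a_i^*$.

To see that (iii) implies (i), let $\theta>0$ be small. With probability $1-\theta$, recommend $a^*$ and pay nothing. Otherwise recommend a uniform $a\in E$, and pay party $i$ the wage $w_{i,a_i}(a_{-i},r_{-i})$ divided by the conditional probability of this second case given $a_i$. After each recommendation, party $i$ faces exactly the objective \eqref{eq:wage}, and its own report is irrelevant to its pay. So the resulting plan is weakly secure. Add constants to the payments so that all $u_i>\tau$, and apply Theorem~\ref{thm:main}.

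Under the last hypothesis, the expected surplus of this plan exceeds $n\tau$ for small $\theta$. The constants can then be chosen so that the expected total payment is also negative. These strict inequalities persist when $\varepsilon$ is small.
\end{proof}

An arbiter may still save money. With noisy signals, a self-funded contract without an arbiter may have to burn funds even under honest play \cite{Mac03}. By Corollary~\ref{cor:generic}, for generic costs, excluding the unwanted outcomes adds arbitrarily little to this loss.

\section{Limitations}\label{sec:limits}

We first record the standard argument that some change of solution concept is needed.

\begin{lemma}
Every contract without an arbiter has a subgame perfect equilibrium in which nobody takes a costly action.
\end{lemma}
\begin{proof}
Take a sequential equilibrium of the game in which everyone must take the free action and sees no signal. In the real game, let the parties take the free action and otherwise follow this equilibrium, ignoring their actions and signals. Derive beliefs from trembles in the actions that are independent of everything else. Signals then say nothing about on-chain play, and actions do not affect it. So the profile is a sequential equilibrium, and hence subgame perfect.
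\end{proof}

Next, the failure probability cannot be removed from contracts of the basic shape. We do not know whether this holds for all contracts.

\begin{lemma}
Suppose the seller can only deliver or do nothing. Consider a contract in which the seller seals a message, receives a private random message and acts, after which the buyer observes the action and sends one report. For any payments, some rationalizable seller strategy fails to deliver with positive probability.
\end{lemma}
\begin{proof}
Suppose not, and take a Nash equilibrium $(\alpha_S,\alpha_B)$ supported on $R^\infty$. Obtain $\alpha_S'$ by changing each strategy in $\alpha_S$ to never deliver. Obtain $\alpha'_B$ by changing each strategy in $\alpha_B$ to always send the report it would send after delivery.

Each strategy in $\alpha_S'$ is a best reply to $\alpha_B'$, since the expected payment for each sealed message is the same as when delivering against $\alpha_B$. Each strategy in $\alpha_B'$ is optimal against $\alpha_S$ after delivery, and against $\alpha_S'$ after non-delivery. By induction all these strategies survive every round, a contradiction.
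\end{proof}

\paragraph{Distinct costs}
This assumption cannot simply be dropped from Theorem~\ref{thm:char}. Suppose a buyer observes the seller's action perfectly, and two actions have the same cost and the same value. Both are essential. Swapping them is a symmetry of every contract without an arbiter, so it preserves $R^\infty$, and neither action is enforceable without one. In applications, the action set must include every costly signal the seller can send, including bribes.

\paragraph{Secrecy}
Lemma~\ref{lem:confess} requires that a party at one level can imitate any other. An ordinary commitment to the level is not enough if the party can open it privately to someone else. We have assumed an ideal confidential contract and do not give a cryptographic realization.

\paragraph{Margins}
In the basic contract the buyer's incentive is at least $\lambda$, and the seller's incentive to deliver at the full price is at least $x-x'-\zeta$. The incentive to declare truthfully is proportional to $\beta$, and can be very small. In the multiparty contract the fine can be large, and a party can impose it on the others at little cost to itself. We make no claim about spiteful or colluding parties.

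\section{Conclusion}

We gave a payment rule under which a rational party reveals its off-chain action to a contract, regardless of its beliefs. For risk-neutral parties with known, distinct costs, and a confidential contract without side agreements, this rule and forward induction can replace the arbiter. In our model, the trades that can be enforced with arbitrarily high probability, budget aside, are exactly those that an infallible arbiter could enforce.

\paragraph{Future work}
It remains to find the best tradeoff between margins, deposits and failure probability, and to decide whether Theorem~\ref{thm:main} can tolerate cheap talk as Theorem~\ref{thm:basic} does.

\end{document}
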